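# An order barrier for multistep transition rules in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almi, Fornasier, Klemenc and Scagliotti construct balanced quasistatic evolutions by alternating load steps with relaxations of the frozen energy. If the relaxation is computed by the BDF2 scheme, the resulting jump condition depends on the step size. We ask which variational multistep schemes recover the jump condition of the gradient flow as the step size vanishes, and we show that the highest possible order is two. BDF2 recovers it, with relative error at most $7\sqrt{L\tau}$, where $\tau$ is the step size and $L$ is the Lipschitz constant of the slope. It also converges to the gradient flow in every proper path space on which the slope is continuous, with no convexity or curvature hypothesis. In contrast, for every strongly zero-stable scheme of order at least three, there is an energy on a compact path space for which the evolution jumps into the wrong well, for arbitrarily small step sizes.

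## 1. Introduction

A slowly loaded system follows a branch of equilibria until that branch is lost, and then it jumps. In [3], such evolutions are constructed in a metric space $(\mathbb X,d)$ by alternating a load step of length $\delta$ with a *transition rule*, which relaxes the state in the frozen energy $E_t$. As $\delta\to0$, one obtains a curve $\hat\eta$ whose jumps satisfy

$$E_t(\hat\eta^-(t))-E_t(\hat\eta^+(t))=c_t(\hat\eta^-(t),\hat\eta^+(t)).\tag{1.1}$$

The action $c_t$ depends on the rule. For the gradient flow it is, by [3, Lemma 5.2],

$$c^F_t(x,x')=\inf\Big\{\int_\varphi|\partial E_t|\ :\ \varphi\text{ is a rectifiable curve from }x\text{ to }x'\Big\}.$$

The minimizing movement scheme and the backward differentiation formula BDF2 have actions of their own, which involve an inner step size $\tau$. These are regarded in [3] as computational, as opposed to the physical action $c^F_t$, and the framework leaves room for further rules.

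Both schemes belong to the family

$$u_s\in\operatorname*{arg\,min}_{y\in\mathbb X}\Phi_s(y),\qquad \Phi_s(y):=E(y)+\frac1{2\tau}\sum_{j=1}^k a_j\,d(y,u_{s-j})^2,\tag{1.2}$$

which contains methods of higher order, such as BDF3 to BDF6. In this paper we ask: *how high can the order of (1.2) be, if its jumps are to become the physical ones as $\tau\to0$?* For smooth energies on $\mathbb R^n$, every consistent and zero-stable scheme approximates the gradient flow. In the setting of [3], the answer is different.

**Theorem 1 (simplified).** *Consider energies on path spaces that satisfy the assumptions of [3].*

- *Let $\delta,\tau\to0$ at arbitrary relative rates. Then the discrete quasistatic evolutions built with BDF2 converge, along a subsequence, to an evolution that satisfies (1.1) with $c_t=c^F_t$.*
- *For every well-posed and strongly zero-stable scheme (1.2) of order at least three, there are a compact path space, an energy, and discrete evolutions with $\delta=\tau\to0$ whose limit violates (1.1) with $c_t=c_t^F$. It jumps to a component of the critical set that the gradient flow cannot reach.*

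The difficulty with BDF2 is its negative coefficient. To test minimality, one needs a lower bound on the distance between a competitor and the second-to-last iterate. We obtain it from the energy: if the slope is nearly constant, points with very different energies must be far apart.

The obstruction at order three is algebraic. The weights $ja_j$ then extrapolate parabolas exactly, and therefore violate a minimum principle. We turn this into a metric graph on which the scheme wastes a fixed fraction of its motion.

### 1.1. Related work

The jump condition with $c^F_t$ arises in the vanishing viscosity limit of Agostiniani and Rossi [1], recently extended to infinite dimensions and non-isolated critical points in [2]. Scilla and Solombrino [12] study its approximation by minimizing movements in $\mathbb R^n$. Appendix B of [3] compares the actions of the minimizing movement scheme and of the gradient flow. The constants there tend to $1/4$ and $2$, so they do not identify the limiting jump condition.

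The closest work is by Matthes and Plazotta [11], who introduced the variational BDF2 scheme. They prove convergence at rate $\sqrt\tau$, assuming that $\Phi_s$ is uniformly convex along suitable curves. This hypothesis restricts the space as well as the energy: on Riemannian manifolds they verify it under conditions that include non-negative cross-curvature. We need no such hypothesis, but we use local compactness and continuity of the slope, which they do not. A variant of BDF2 for the Wasserstein space is studied in [8].

Dahlquist's second barrier [7] bounds the order of A-stable multistep methods by two, and [11] invokes A-stability as a heuristic reason to stop at BDF2. The barrier proved here concerns convergence as $\tau\to0$ for one fixed problem, and it applies whether or not the scheme dissipates energy. Third-order, energy-stable schemes with several stages are constructed in [10]. They are not of the form (1.2), and our theorem does not cover them.

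The idea that a minimizing scheme can be deflected by a microstructure on the scale of its step is familiar from homogenization [5]. Here the slope must remain Lipschitz, which rules out the usual mechanism of pinning at local minima.

### 1.2. Plan of the paper

Section 2 lists the assumptions and two elementary lemmas. Section 3 contains the positive results on BDF2. In Section 4 we build the counterexamples and state the complete theorem. Appendix A shows that BDF2 can fail outside path spaces.

## 2. General notations and assumptions

Most of the arguments concern a frozen energy $E\colon\mathbb X\to\mathbb R$. We write $c^F$ for its action and

$$g(x):=|\partial E|(x)=\limsup_{y\to x}\frac{(E(x)-E(y))^+}{d(x,y)}$$

for its slope. A *gradient flow* is a locally absolutely continuous curve $u$ with $E(u(0))-E(u(t))=\frac12\int_0^t\big(g(u)^2+|\dot u|^2\big)$ for all $t$.

**Assumption A.** The space $\mathbb X$ is a path space with compact closed balls, hence geodesic. The energy $E$ is continuous with compact sublevels, and $g$ is finite and continuous.

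**Assumption B.** The slope $g$ is $L$-Lipschitz, with $L>0$.

For time-dependent energies we use [3, Assumptions 1–5 and 7], which we collect as follows.

**Assumption C.** The space $\mathbb X$ is a locally compact path space. The functions $E_t(x)$, $\partial_tE_t(x)$ and $|\partial E_t|(x)$ are continuous on $[0,T]\times\mathbb X$. We have $|\partial_tE_t|\le C_1E_t+C_2$, the function $\sup_t|E_t|$ has compact sublevels, and each $|\partial E_t|$ is $L$-Lipschitz. The critical set of $E_t$ is a disjoint union of well-separated compact sets, each connected by rectifiable paths, and $E_t$ is constant on each of these *components*.

As in [3], $\mathcal X$ denotes the quotient of $[0,T]\times\mathbb X$ in which each component is collapsed to a point.

*Remark 1.* The remaining Assumptions 6, 6′ and 8 of [3] require three things: $|E_t(y)-E_t(x)|\le o(1)|\partial E_t|(y)$ as $y$ tends to a critical point $x$, Lipschitz dependence of the slope on $t$, and constancy of $\partial_tE_t$ on components. Our positive results do not use them, and the counterexample in Proposition 4.4 satisfies them.

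**Definition 1.** The scheme (1.2) is *admissible* if

$$A:=\sum_ja_j>0,\qquad\sum_jja_j=1,$$

and the polynomial $\alpha(\zeta):=\sum_ja_j(1+\zeta+\dots+\zeta^{j-1})$ has no zero with $|\zeta|\le1$. It has *order at least two* if also $\sum_jj^2a_j=0$, and *order at least three* if moreover $\sum_jj^3a_j=0$.

In $\mathbb R^n$ the scheme reads $\sum_ja_j(u_s-u_{s-j})=-\tau\nabla E(u_s)$, and these are the classical conditions of well-posedness, consistency, strong zero-stability and order. The formula BDF$k$ has $a_j=(-1)^{j+1}\binom kj/j$ and is admissible for $k\le6$; see [9, Chapter III].

**Definition 2.** A solution $(u_s)_{s\ge1}$ of (1.2) *starts from rest at $x$* if $u_s=x$ for $s\le0$. A *transition rule* $\bar\omega_t$ of the scheme assigns to $x$ a cluster point of such a solution for the energy $E_t$. A *discrete quasistatic evolution* starts at a critical point of $E_0$, is constant between the load times $i\delta$, and is updated by $\bar\omega_{i\delta}$ at these times.

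**Lemma 2.1.** *Let Assumption A hold.*

1. *If $\varphi$ is a rectifiable curve from $x$ to $x'$, then $|E(x)-E(x')|\le\int_\varphi g$.*
2. *If $g\ge m$ on the closed ball $\bar B_r(x)$, there is $y\in\bar B_r(x)$ with $E(y)\le E(x)-mr$.*

*Proof.* (1) Parametrize $\varphi$ by arclength. The continuous function $E(\varphi(t))+\int_0^tg(\varphi)$ has non-negative lower right Dini derivative, so it is non-decreasing. Apply this to both orientations.

(2) We may assume $m,r>0$. For $0<m'<m$, minimize $E+m'd(\cdot,x)$ over the ball. An interior minimizer would have slope at most $m'$. Hence a minimizer $y$ satisfies $d(y,x)=r$ and $E(y)\le E(x)-m'r$. Let $m'\to m$. ∎

*Remark 2.* Part (1) does not use compactness. Under Assumption C it shows that $E_t$ is bounded on balls. Since $E_t$ has compact sublevels [3, Section 2], every frozen energy satisfies Assumptions A and B. Part (1) also gives $E(x)-E(x')\le c^F(x,x')$. The action $c^F$ is continuous, because $g$ is locally bounded.

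**Lemma 2.2.** *For an admissible scheme there are exponentially decaying numbers $(\nu_i)_{i\ge0}$, with sum $1$, such that the following holds. If $\sigma_s=0$ for $s\le0$ and $\sum_ja_j(\sigma_s-\sigma_{s-j})=F_s\in[0,1]$ for $s\ge1$, then*

$$\sigma_s-\sigma_{s-1}=\sum_{r=1}^s\nu_{s-r}F_r,\qquad\Big|\sigma_s-\sum_{r=1}^sF_r\Big|\le C,$$

*where $C$ depends only on the scheme.*

*Proof.* Let $\nu_i$ be the Taylor coefficients of $1/\alpha$, and note that $\alpha(1)=1$. The recursion says that $F$ is the convolution of the increments of $\sigma$ with the coefficients of $\alpha$. This gives the first formula. Summing it gives the second, with $C=\sum_ii|\nu_i|$. ∎

## 3. The BDF2 rule: consistency with the gradient flow

In this section $a=(2,-\frac12)$. For a solution of (1.2) and $s\ge0$ we set

$$g_s:=g(u_s),\qquad b_s:=\frac{d(u_s,u_{s-1})}\tau,\qquad e_s:=\frac{E(u_{s-1})-E(u_s)}\tau,\qquad H_s:=e_s-\frac{b_s^2}2.$$

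We measure the local oscillation of the slope by

$$o_s:=\max\{|g(y)-g_s| : d(y,u_s)\le\tau(g_s+b_s)\}.$$

### 3.1. Discrete energy balance

We have $d(u_{s+1},u_{s-1})^2\le2\tau^2(b_{s+1}^2+b_s^2)$. Hence the minimality of $u_{s+1}$ gives, for every $y\in\mathbb X$,

$$-e_{s+1}+\frac{b_{s+1}^2-b_s^2}2\le\frac{E(y)-E(u_s)}\tau+\frac{d(y,u_s)^2}{\tau^2}-\frac{d(y,u_{s-1})^2}{4\tau^2}.\tag{3.1}$$

The choice $y=u_s$ shows that $E(u_s)+\frac\tau4b_s^2$ is non-increasing, as observed in [11]. Two further competitors bound the speed from above and the dissipation from below.

**Lemma 3.1.** *Under Assumption A, we have $3b_s\le2g_s+b_{s-1}$ for $s\ge1$.*

*Proof.* We may assume $b_s>0$. Let $y$ lie on a geodesic from $u_s$ to $u_{s-1}$, at distance $\tau h$ from $u_s$. Then $d(y,u_{s-1})=\tau(b_s-h)$, and $E(y)\le E(u_s)+\tau hg_s+o(h)$ by Lemma 2.1. By the triangle inequality,

$$d(y,u_{s-2})^2\ge d(u_s,u_{s-2})^2-2\tau^2h(b_s+b_{s-1}).$$

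Letting $h\to0$ in $\Phi_s(u_s)\le\Phi_s(y)$, we obtain $0\le g_s-2b_s+\frac12(b_s+b_{s-1})$. ∎

**Lemma 3.2.** *Under Assumption A, for all $s\ge0$ and $\kappa\in(0,1]$,*

$$\kappa\big((1-\kappa)g_s^2-e_s\big)\le H_{s+1}-H_s+3o_s(g_s+b_s).\tag{3.2}$$

*Proof.* Lemma 2.1(2) provides $y$ with

$$d(y,u_s)\le\tau g_s,\qquad\rho:=\frac{E(u_s)-E(y)}\tau\ge g_s^2-o_sg_s.$$

Put $D:=d(y,u_{s-1})/\tau\le g_s+b_s$. Each point of a geodesic from $u_{s-1}$ to $y$ has distance at most $\frac\tau2(b_s+D+g_s)\le\tau(g_s+b_s)$ from $u_s$. Lemma 2.1(1) therefore gives $\rho+e_s\le(g_s+o_s)D$. Consequently,

$$\frac{D^2}4\ge(1-\kappa)g_sD-(1-\kappa)^2g_s^2\ge(1-\kappa)(\rho+e_s)-(1-\kappa)^2g_s^2-o_s(g_s+b_s).$$

The left-hand side of (3.1) equals $H_s-H_{s+1}-e_s$. Thus

$$\begin{aligned}H_s-H_{s+1}-e_s&\le-(2-\kappa)\rho+\big(1+(1-\kappa)^2\big)g_s^2-(1-\kappa)e_s+o_s(g_s+b_s)\\&\le-\kappa(1-\kappa)g_s^2-(1-\kappa)e_s+3o_s(g_s+b_s),\end{aligned}$$

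which is (3.2). ∎

### 3.2. The limit of vanishing step size

**Proposition 3.3.** *Let Assumption A hold and let $\tau_n\to0$. Let $(u^n_s)_s$ be BDF2 sequences with step $\tau_n$ such that $u_0^n\to x$ and $d(u^n_{-1},u^n_0)=O(\tau_n)$. Then a subsequence of their geodesic interpolants converges locally uniformly on $[0,\infty)$, and every such limit is a gradient flow starting at $x$.*

*Proof.* All iterates lie in one sublevel of $E$, so the $g_s$ are uniformly bounded. The $b_s$ are then bounded by Lemma 3.1, and $e_s$ and $H_s$ by Lemma 2.1. Uniform continuity of $g$ on compact sets gives $\sup_so_s\to0$. The Arzelà–Ascoli theorem provides a limit $u$.

Over any range of indices, Lemma 3.1 gives $\tau_n\sum b_s\le\tau_n\sum g_s+O(\tau_n)$. Hence $|\dot u|\le g(u)$ almost everywhere. Next, multiply (3.2) by $\tau_n/\kappa$ and sum over $s\le t/\tau_n$. Let $n\to\infty$ and then $\kappa\to0$. This proves the second inequality in

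$$\frac12\int_0^t\big(g(u)^2+|\dot u|^2\big)\le\int_0^tg(u)^2\le E(x)-E(u(t))\le\int_0^tg(u)|\dot u|.$$

By Young's inequality, all four terms are equal. ∎

A transition consists of infinitely many steps, so we also need an estimate that is uniform in their number.

**Proposition 3.4.** *Let Assumptions A and B hold, with $L\tau\le1/100$. If a BDF2 sequence starts from rest at $x$, then each of its cluster points $x'$ is critical and satisfies*

$$\big(1-7\sqrt{L\tau}\big)\,c^F(x,x')\le E(x)-E(x')\le c^F(x,x').\tag{3.3}$$

*Moreover, uniformly for $x$ in a sublevel of $E$,*

$$\sup_{S\ge0}\Big|E(x)-E(u_S)-\tau\sum_{s=0}^Sg(u_s)^2\Big|=O(\sqrt\tau).\tag{3.4}$$

*Proof.* Let $\lambda:=L\tau$ and $G_S:=\tau\sum_{s=0}^Sg_s^2$. Lemma 3.1 gives $b_s^2\le\frac23g_s^2+\frac13b_{s-1}^2$. Since $b_0=0$, it follows that $\tau\sum_{s\le S}b_s^2\le G_S$. Integrating $g$ along a geodesic, we find

$$\tau e_s\le c^F(u_{s-1},u_s)\le\tau b_s\big(g_s+\tfrac\lambda2b_s\big).$$

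Therefore $H_s\le g_s^2$, and

$$E(x)-E(u_S)\le c^F(x,u_S)\le(1+\lambda/2)\,G_S.\tag{3.5}$$

We also have $H_0=0$ and $3o_s(g_s+b_s)\le6\lambda(g_s^2+b_s^2)$. Summing (3.2) with $\kappa=\sqrt{12\lambda}$ yields

$$(1-2\kappa)\,G_S\le E(x)-E(u_S)+\frac\tau\kappa\,g_{S+1}^2.\tag{3.6}$$

The sequence stays in the compact set $\{E\le E(x)\}$, so (3.5) and (3.6) imply (3.4). In particular $G_S$ is bounded, so $g_s\to0$ and $x'$ is critical. Passing to the limit along $u_S\to x'$ gives (3.3), because $(1-2\kappa)/(1+\lambda/2)\ge1-4\sqrt{3\lambda}-\lambda/2\ge1-7\sqrt\lambda$. ∎

*Remark 3.* For the minimizing movement scheme, the same two competitors give $b_s\le g_s$ and $e_{s+1}\ge\frac12b_{s+1}^2+(\frac12-\lambda)g_s^2$. Moreover, $g_s\le b_s$ for $s\ge1$ by [4, Lemma 3.1.3]. For this scheme, the errors in (3.3) and (3.4) are therefore $O(\tau)$.

**Corollary 3.5.** *Let Assumption C hold and let $\delta_n,\tau_n\to0$. Let $\eta_n$ be discrete quasistatic evolutions with load step $\delta_n$ and a BDF2 rule of step $\tau_n$, all starting in the same component. Along a subsequence, they converge pointwise in $\mathcal X$ to a curve $\hat\eta$ of critical points that has one-sided limits. It satisfies*

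$$E_t(\hat\eta^+(t))-E_s(\hat\eta^-(s))=\int_s^t\mathcal D-\bar\mu([s,t]),\qquad\bar\mu(\{t\})=c^F_t(\hat\eta^-(t),\hat\eta^+(t))$$

*for $s\le t$. Here $\mathcal D$ is the weak-$*$ limit of $\partial_tE_t(\eta_n(t))$, and $\bar\mu$ is the weak-$*$ limit of the measures $\mu_n$ that assign to each load time the energy released by the transition.*

*Proof.* By Proposition 3.4, for large $n$ the rules decrease the energy and end at critical points. These are Axioms 1 and 2 of [3]. The estimates in [3, Lemmas 3.1–3.4 and 3.7, Proposition 3.5] use only these axioms and the initial energy, so they remain valid when the rule varies with $n$. The compactness theorem [3, Theorem 3.9] then gives every claim except the last identity, once we check its Axiom 3.

That axiom concerns times $t_1^n\le t_2^n$ converging to $t$, with $\eta_n(t_i^n)\to x_i$. It requires $\bar\mu(\{t\})$ and $E_t(x_1)-E_t(x_2)$ to be positive if $x_1$ and $x_2$ lie in different components.

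We use two properties of $c^F_t$ from [3, Proposition 4.4 and Lemma 4.8]. First, between critical points it vanishes exactly within components. Second, for chains $y_1,\dots,y_m$ in a fixed compact set and with bounded total action,

$$c_t^F(y_1,y_m)\le\sum_ic^F_{t_i}(y_i,y_{i+1})+o(1)\qquad\text{as }\max_i|t_i-t|\to0,$$

uniformly in $m$. Apply this to the transitions in $(t_1^n,t_2^n]$, and estimate each of them by (3.3). We obtain

$$c_t^F(x_1,x_2)\le\lim_n\mu_n((t_1^n,t_2^n])=E_t(x_1)-E_t(x_2)\le\bar\mu(\{t\}),$$

which proves Axiom 3. By a diagonal argument, we can choose the times so that $x_1$ and $x_2$ represent $\hat\eta^-(t)$ and $\hat\eta^+(t)$. Then $\bar\mu(\{t\})=E_t(x_1)-E_t(x_2)\le c_t^F(x_1,x_2)$, and the last identity follows. ∎

## 4. The obstruction at order three

### 4.1. Failure of a minimum principle

We first describe the mechanism informally. Let $\tau=1$, and let the energy $f$ be 1-Lipschitz with slope close to $1$. The *excess* of a path from $x$ to $y$ is its length minus $f(x)-f(y)$. It is non-negative and additive, and its least value is

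$$D(x,y):=d(x,y)-f(x)+f(y).$$

To first order in the excesses, the scheme chooses a point $y$, about one unit of energy below $u_{s-1}$, that minimizes

$$\sum_jc_j\,D(u_{s-j},y),\qquad c_j:=ja_j.$$

Consider a track that wastes $\varepsilon$ per step. Along it this sum equals $\varepsilon\sum_jjc_j$, which vanishes if the order is at least two. The scheme stays on the track if the sum is positive everywhere else. However, a path of steepest descent leaves $u_{s-1}$, so some competitor has $D(u_{s-1},y)\approx0$. For BDF2 we have $(c_1,c_2)=(2,-1)$, and the sum at this competitor cannot be appreciably positive. At order three it can.

**Definition 3.** A *profile* is a function $z\colon\mathbb Z/N\mathbb Z\to[0,1]$ with $z(0)=0$. Its *margin* is $Z:=\min_i\sum_jc_j\,z(i+j)$.

Averaging over $i$ shows that $Z\le1$.

**Lemma 4.1.** *Every admissible scheme of order at least three has a profile with $Z>0$.*

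*Proof.* The order conditions say that $\sum_jc_jP(i+j)=P(i)$ for every quadratic polynomial $P$. For $N>k$, let $z_0(t):=N^2\sin^2(\pi t/N)$. Since $z_0'''=O(1/N)$, Taylor's formula gives

$$\sum_jc_j\,z_0(i+j)=z_0(i)+O(1/N).$$

Moreover, $z_0(i)\ge4$ for integers $i\not\equiv0$. Choose $m$ with $c_m\ne0$, and $h>0$ such that $h|c_m|\le1$ and $h|c_mc_j|\le1$ for all $j$. Add $hc_m$ to the value of $z_0$ at the residue $m$. The new function is non-negative and vanishes at $0$. Its weighted sum is $hc_m^2+O(1/N)$ for $i\equiv0$, and at least $3-O(1/N)$ otherwise. Take $N$ large and divide by the maximum. ∎

For BDF3, where $(c_1,c_2,c_3)=(3,-3,1)$, one can take $z=\frac1{28}(0,1,4,10,19,28,28,1)$, with $Z=\frac1{28}$.

### 4.2. A metric graph that realizes a profile

In this subsection the step size is $1$, the scheme is admissible and of order at least two, and $z$ is a profile with $Z\ge0$. The constants in $C$ and $O(\cdot)$ depend only on the scheme. We fix $\beta\in(0,\frac1{10})$ small, and then $\gamma\in(0,\frac\beta{k+1})$ small in terms of $\beta$.

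Let $n\ge\max\{k,1/\gamma\}$ be even. Let $\sigma_{-k},\dots,\sigma_{3n}$ be real numbers such that

$$|\sigma_{s+1}-\sigma_s-1|\le\frac\gamma n\quad(-k\le s<3n),\qquad\sum_ja_j(\sigma_s-\sigma_{s-j})=1\quad(1\le s\le3n).\tag{4.1}$$

The amount wasted in step $s$ will be

$$\varepsilon_s:=\frac{\bar\varepsilon}n\min\{s-n,\,2n-s\}^+,\qquad\bar\varepsilon:=\gamma\max\{Z,n^{-1/2}\}.$$

It satisfies

$$\varepsilon_s\le\frac\gamma2,\qquad|\varepsilon_{s+1}-\varepsilon_s|\le\frac\gamma n,\qquad\varepsilon_s^2\le\gamma\Big(Z\varepsilon_s+\frac1n\Big),\qquad\sum_s\varepsilon_s=\frac{n\bar\varepsilon}4.\tag{4.2}$$

Put $n_*:=2n+k$ and $m_s:=\sigma_s+\frac12$. For $i\in\mathbb Z/N\mathbb Z$, put

$$\varrho_{s,i}:=\frac1n+\varepsilon_s\,z(i-s).$$

We assemble a metric graph $\Gamma$, with its path distance, and a function $f\colon\Gamma\to\mathbb R$ from four kinds of pieces.

- **The main track** is $M=\mathbb R$. We set $f(y)=-y$ for $y\le m_n$. Beyond $m_n$, we set $f'=1$ on the intervals $(m_s,m_s+\varepsilon_s/2)$ and $f'=-1$ elsewhere.
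- **The side tracks** $R_i$, for $i\in\mathbb Z/N\mathbb Z$, are segments along which $f$ decreases at unit rate from $f(m_n)-\beta$ to $f(m_{n_*})$. Their lower ends are identified with $m_{n_*}$.
- **The rungs.** For $n<s\le n_*$ and each $i$, an edge of length $\beta$ joins $\sigma_s$ to the point of $R_i$ at level $f(\sigma_s)$. Along it, $f$ rises at unit rate up to the midpoint and then falls at unit rate.
- **The ramps.** For $n\le s<n_*$ and each $i$, an edge of length $l=\beta+\varrho_{s,i}$ leads from $m_s$ to the point of $R_i$ at level $f(m_s)-\beta$. If $i\not\equiv s$, then $f$ rises at unit rate over a length $\varrho_{s,i}/2$ and then falls at unit rate. If $i\equiv s$, then $\varrho_{s,i}=1/n$, and we set $f'(r)=-1+\frac2{nl}\sin^2(\pi r/l)$ for $0\le r\le l$.

The function $f$ is 1-Lipschitz. The local minima of $f|_M$ are among the points $m_s$, and at each of them the ramp with $i\equiv s$ descends with initial rate $1$. Hence the slope of $f$ equals $1$ everywhere except in the interior of these ramps, where it is $|f'|$. In particular,

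$$1-\frac2{\beta n}\le|\partial f|\le1,\qquad\operatorname{Lip}|\partial f|\le\frac{2\pi}{\beta^2n}.\tag{4.3}$$

**Lemma 4.2.** *For every $r$ and every $y\in\Gamma$, writing $\Delta:=|f(\sigma_r)-f(y)|$, we have*

$$\Delta\le d(\sigma_r,y)\le\Delta+C\beta(1+\Delta).\tag{4.4}$$

*Moreover, let $n<s\le3n$ and $|f(y)-f(\sigma_s)|\le\frac14$. Then $y$ lies on $M$, on a side track, or on a rung attached to $\sigma_s$. For $1\le j\le k$,*

$$D(\sigma_{s-j},y)=\begin{cases}\varepsilon_{s-1}+\dots+\varepsilon_{s-j}&\text{if }y\in M,\\ \varrho_{s-j,i}&\text{if }y\in R_i.\end{cases}\tag{4.5}$$

*Proof.* The lower bound in (4.4) holds because $f$ is 1-Lipschitz. A segment of $M$ of length $l$ meets at most $2l+2$ of the rising intervals, which gives the upper bound for $y\in M$. For $y\in R_i$, we reach $R_i$ from $\sigma_r$ through the first ramp if $r\le n$, through a rung if $n<r\le n_*$, and through $m_{n_*}$ if $r>n_*$. We then follow $R_i$. On this path $f$ is monotone with unit rate outside a piece of length at most $2\beta$. Every other point of $\Gamma$ is within $2\beta$ of a track. This proves (4.4).

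Consecutive levels $f(\sigma_r)$ differ by $1$, up to an error $\gamma$, and $f(m_r)=f(\sigma_r)-\frac12$. On a ramp or rung, $f$ stays within $\beta$ of its value at the endpoint on $M$. This gives the possible locations of $y$. If $s>n_*$, then $y\in M$ and the path along $M$ has zero excess, so (4.5) holds.

Let $s\le n_*$. The first value in (4.5) is the excess of the path along $M$. The second is the excess of the path that takes the first available ramp to $R_i$. Both are smaller than $\beta$. A shortest path from $\sigma_{s-j}$ to $y$ is therefore injective with excess smaller than $\beta$. It cannot do any of the following:

- cross a rung, which has excess $\beta$;
- cross a ramp towards $M$, which has excess greater than $2\beta$;
- visit $m_{n_*}$, or a point $m_r$ with $r<s-j$, since either forces an ascent of at least $\frac14$.

So the path either stays on $M$, or leaves it once, at some $m_r$ with $r\ge s-j$, and then stays on $R_i$. In the second case its excess is $\varrho_{s-j,i}$ if $r=s-j$. If $r>s-j$, its excess is at least $\varepsilon_{s-j}+\frac1n\ge\varrho_{s-j,i}$. ∎

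**Proposition 4.3.** *For $1\le s\le3n$, the point $\sigma_s\in M$ is the unique minimizer on $\Gamma$ of*

$$\Phi(y)=f(y)+\frac12\sum_ja_j\,d(y,\sigma_{s-j})^2.$$

*Proof.* **Step 1: The case $s\le n$.** The half-line $(-\infty,m_n]$ meets the rest of $\Gamma$ only at $m_n$. Set $\hat y:=y$ on this half-line and $\hat y:=m_n+d(m_n,y)$ elsewhere. Then $d(y,\sigma_{s-j})=|\hat y-\sigma_{s-j}|$ and $f(y)\ge-\hat y$. By (4.1), $\Phi(y)-\Phi(\sigma_s)\ge\frac A2(\hat y-\sigma_s)^2$, which is positive for $y\ne\sigma_s$.

From now on let $s>n$, and put $\xi:=f(\sigma_s)-f(y)$. By (4.5), the distances $t_j:=d(\sigma_{s-j},\sigma_s)$ equal $\sigma_s-\sigma_{s-j}$. Thus $t_j=j+O(\gamma/n)$ and $\sum_ja_jt_j=1$.

**Step 2: Points with $|\xi|>\frac14$.** By (4.4), $d(\sigma_{s-j},y)=|t_j+\xi|+O(\beta(1+|\xi|))$. Hence

$$\Phi(y)-\Phi(\sigma_s)=\frac A2\xi^2+O\big(\beta(1+\xi^2)\big),$$

which is positive if $\beta$ is small.

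**Step 3: Points of the tracks with $|\xi|\le\frac14$.** Let $\psi_j(y):=D(\sigma_{s-j},y)-D(\sigma_{s-j},\sigma_s)$. For every $y\in\Gamma$ we have $d(\sigma_{s-j},y)=t_j+\xi+\psi_j$, and so

$$\Phi(y)-\Phi(\sigma_s)=\sum_ja_jt_j\psi_j+\frac12\sum_ja_j(\xi+\psi_j)^2.$$

On $M$ we have $\psi_j=0$. The difference is then $\frac A2\xi^2$, which vanishes only at $\sigma_s$.

In general, write $\psi_j=h+\chi_j$ with any constant $h$. Since $A>0$, completing the square in $\xi+h$ gives

$$\Phi(y)-\Phi(\sigma_s)\ge h+\sum_ja_jt_j\chi_j-C\max_j\chi_j^2.\tag{4.6}$$

On $R_i$ we take $h=1/n$. By (4.5) and (4.2),

$$\chi_j=\varepsilon_s\big(z(i-s+j)-j\big)+O(\gamma/n).$$

Since $\sum_jjc_j=0$, we get $\sum_ja_jt_j\chi_j\ge Z\varepsilon_s-C\gamma/n$. Using (4.2) once more, the right-hand side of (4.6) is at least

$$(1-C\gamma)\Big(Z\varepsilon_s+\frac1n\Big)>0.$$

**Step 4: Points of the rungs.** Let $y$ lie on a rung attached to $\sigma_s$, with endpoints $y_0$ and $y_1$ labelled so that $y$ is at distance $\rho\in(0,\beta/2]$ from $y_0$. Then

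$$\psi_j(y)=\min\{\psi_j(y_0)+2\rho,\ \psi_j(y_1)+\beta\},\qquad\psi_j(y_0),\ \psi_j(y_1)=O(\gamma).$$

If $\rho\le\beta/4$, the minimum is the first term for every $j$. The lower bound (4.6) found at $y_0$, which is non-negative, then increases by $2\rho$. If $\rho>\beta/4$, we have $\psi_j(y)=2\rho+O(\gamma)$, and (4.6) gives the lower bound $\beta/2-C\gamma>0$. ∎

### 4.3. A jump into the wrong well

On $\Gamma$ the scheme lowers the energy too slowly. Taking a product with an interval converts this delay into an error of direction. We then glue the products for different $n$ into a single compact space.

**Proposition 4.4.** *Consider an admissible scheme of order at least three. There are a compact path space $\mathbb X$ and an energy $(E_t)_{t\in[0,1]}$, satisfying Assumption C and the conditions of Remark 1, with the following property.*

*There are points $x_n\to x$, indexed by large even $n$, all in one component of the critical set of $E_0$. The discrete quasistatic evolution with $\delta=\tau=1/n$ starting at $x_n$ is unique. It converges to $x$ for $t\le\frac12$ and to a critical point $x'$ for $t>\frac12$, and*

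$$E_{1/2}(x)-E_{1/2}(x')<c^F_{1/2}(x,x').$$

*Proof.* Take a profile with $Z>0$, and fix $\beta,\gamma$ as above. Constants may now depend on these data, but not on $n$. Let $n\ge n_0$ be even, where $n_0\ge Z^{-2}$ is large. Put $\tau:=1/n$, $\ell:=\bar\varepsilon/4=\gamma Z/4$ and $w_0:=\ell/3$.

**Step 1: A planar model.** On the square $[-6,6]^2$ we use coordinates $(p,q)$, and we write $v:=p+q$ and $w:=p-q$. Define

$$U_\theta(v):=\int_0^v\min\{1,\ r^+,\ |r-10|+\theta\}\,dr,\qquad E_t:=U_{\theta(t)}(v),\qquad\theta(t):=\big((t-\tfrac12)^+\big)^2.$$

Cut the square along the two segments

$$\{w=w_0,\ v>8\}\qquad\text{and}\qquad\{w=2w_0,\ v<2\}.$$

That is, remove them and take the completion for the path metric. Call the result $B$. The cuts are parallel to the gradient, and $U'_\theta=0$ on the edges $p=-6$ and $q=-6$. Hence the slope on $B$ is $\sqrt2\,U'_{\theta(t)}(v)$.

The set $\{v\le0\}$, on which the energy vanishes, splits into two wells $B_-$ and $B_+$. Here $B_+$ lies on the side $w\ge2w_0$. Let $x:=(5,5)$. We claim that, for every $t$, each rectifiable curve $\varphi$ in $B$ from $x$ to $B_+$ satisfies

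$$\int_\varphi|\partial E_t|\ge E_t(x)+c_0,\qquad c_0:=\sqrt{36+w_0^2}-6.\tag{4.7}$$

On every arc, the integral is at least the energy drop. The curve contains an arc from $\{w=w_0,\ v\le8\}$ to $\{w=2w_0,\ v\ge2\}$. If this arc leaves the strip $1\le v\le9$, it contains an ascent in energy of at least $1$, so its integral exceeds its drop by at least $2$. Otherwise its drop is some $\Delta\le6$, and its integral is at least $\sqrt{\Delta^2+w_0^2}\ge\Delta+c_0$. This proves (4.7).

**Step 2: The candidate sequence.** Let $t_n:=\frac12+\frac1n$ be the first load time after $\frac12$, and let $\theta:=\theta(t_n)>0$. Define

$$F(r):=\begin{cases}U'_\theta(10-2r)&\text{if }r\le4,\\ U'_\theta(10+\ell-2r)&\text{if }r\ge4.\end{cases}$$

This function is 2-Lipschitz with values in $[0,1]$. It equals $1$ on $[\frac12,\frac92]$ and vanishes exactly for $r\ge5+\ell/2$. For $2\tau<A$ there is a unique solution of

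$$\sum_ja_j(\sigma_s-\sigma_{s-j})=F(\tau\sigma_s)\quad(s\ge1),\qquad\sigma_s=0\quad(s\le0).\tag{4.8}$$

By Lemma 2.2, its increments are bounded, and $\sigma_s=V_s+O(1)$ for the non-decreasing sequence $V_s:=\sum_{r=1}^sF(\tau\sigma_r)$. This sequence increases only when $\tau\sigma_s<5+\ell/2$, so $\tau V_s\le5+\ell/2+O(\tau)$. Hence the numbers $F(\tau\sigma_s)$ are summable, and so are the increments of $\sigma$. It follows that $\tau\sigma_s$ converges to a zero of $F$, and this limit equals $5+\ell/2+O(\tau)$.

Let $s_0$ be the first index with $\sigma_{s_0}\ge n$. For $s_0-n/4\le s\le s_0+3n$ we have $\tau\sigma_s\in[\frac12,\frac92]$, and thus $F(\tau\sigma_s)=1$. By the exponential decay in Lemma 2.2, the numbers $(\sigma_{s_0+s})_{-k\le s\le3n}$ satisfy (4.1) for large $n$.

Let $\Gamma_n$ be the corresponding graph with distances multiplied by $\tau$, and let $f_n:=5+\tau f$. By (4.3), the slopes $|\partial f_n|$ lie in $[1-C/n,1]$ and are Lipschitz uniformly in $n$. Outside $\{\frac32\le f_n\le\frac72\}$, the graph consists of two half-lines on which $f_n$ is an arclength coordinate. Set

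$$Y_n:=\{y\in\Gamma_n:|f_n(y)|\le6\}\times[-6,6],$$

with the $\ell^2$ product metric and coordinates $p:=f_n(y)$ and $q$. We cut $Y_n$ along the same two segments, which lie in its planar part. The map $\pi_n=(p,q)\colon Y_n\to B$ is 1-Lipschitz. The energy $E_t\circ\pi_n$ has slope

$$U'_{\theta(t)}(v)\sqrt{1+|\partial f_n|^2}.\tag{4.9}$$

Our candidate is $u_s:=(\sigma_s,\,5-\tau\sigma_s)\in Y_n$, where the first entry is regarded as a point of $M$. Put $x_n:=u_0$ and $x_n':=\lim_su_s$. By the last identity in (4.2), $w(u_s)=0$ while $v(u_s)\ge7$, and $w(u_s)=\ell=3w_0$ once $v(u_s)\le3$. Hence the sequence keeps a fixed distance from the cuts and from the boundary. Moreover,

$$\pi_n(x_n)=x,\qquad\pi_n(x_n')\in B_+,\qquad\pi_n(x_n')\to x':=(\ell/2,-\ell/2).$$

**Step 3: Gluing.** Every point of $Y_n$ is within $O(1/n)$ of a point over $M$. The candidate satisfies $|q(u_s)-q(u_r)|\le2|p(u_s)-p(u_r)|+O(1/n)$. So if a point is within $n^{-1/2}$ of the sequence, changing its $q$-coordinate by $7n^{-1/2}$ moves it to distance at least $n^{-1/2}$.

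We can therefore choose a finite set $\mathcal N_n$ of points over $M$ that is $O(n^{-1/2})$-dense in $Y_n$ and has distance at least $n^{-1/2}$ from the sequence. We include the four points with $(p,q)=(6,-6),\,(-6,6),\,(6,4),\,(4,6)$.

Take the disjoint union of $B$ and all the $Y_n$, and identify each $y\in\mathcal N_n$ with $\pi_n(y)$. Let $\mathbb X$ be the result, with the gluing pseudo-metric [6, Section 3.1]. The maps $\pi_n$ combine to a 1-Lipschitz retraction $\pi\colon\mathbb X\to B$, and each point of $Y_n\setminus\mathcal N_n$ has a neighborhood on which distances are unchanged. Hence the pseudo-metric is a metric, and $\mathbb X$ is a path space. It is compact, because each piece is compact and $d(y,\pi(y))=O(n^{-1/2})$ on $Y_n$. In particular, $x_n\to x$ and $x_n'\to x'$.

**Step 4: The assumptions.** We extend the energy to $\mathbb X$ as $E_t\circ\pi$. At points of $B$ the slope is unchanged, since $\pi$ is a 1-Lipschitz retraction. At all other points it is given by (4.9). These expressions agree at the glued points and are uniformly Lipschitz on the pieces. So the slope is Lipschitz in $(t,y)$ on $[0,1]\times\mathbb X$.

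The derivative $\partial_tE_t$ is continuous, because $\partial_\theta U_\theta(v)$ is the length of $\{r\le v:|r-10|<1-\theta\}$. It vanishes at all critical points.

The critical set consists of $W_\pm:=\pi^{-1}(B_\pm)$ and, for $t\le\frac12$, of the two parts of $\{v=10\}$ on either side of the upper cut. These sets are compact and disjoint. Each is connected by rectifiable paths through one of the four points added to $\mathcal N_n$. Near each of them, the energy differs from its critical value by at most a constant times the squared slope. Thus Assumption C and the conditions of Remark 1 hold, and all the $x_n$ lie in the component of $x$.

Projecting curves to $B$, and using (4.7) and (4.9), we obtain for large $n_0$

$$c_t^F(y,y')\ge\Big(1-\frac C{n_0}\Big)\big(E_t(x)+c_0\big)\ge E_t(y)-E_t(y')+\frac{c_0}2\tag{4.10}$$

whenever $\pi(y)=x$ and $y'\in W_+$.

**Step 5: The discrete evolution.** The minimization in (1.2) is local. Indeed, suppose that the energy is Lipschitz and that the previous $k$ iterates are within $C\tau$ of each other. If $d(y,u_{s-1})=\tau r$, then

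$$\Phi_s(y)-\Phi_s(u_{s-1})\ge\tau\Big(\frac A2r^2-C'r-C'\Big).$$

So all minimizers lie within $O(1/n)$ of $u_{s-1}$. Along the candidate sequence, balls of this size are unaffected by the gluing, the cuts and the boundary. We may therefore minimize in a model space that contains an isometric copy of the ball, since the same localization holds there.

We show by induction that $u_s$ is the unique minimizer for the energy $E_{t_n}$.

- For $s_0<s\le s_0+3n$, the model is $\Gamma_n\times\mathbb R$, with energy $f_n+q$ up to a constant. The functional splits into a sum. Proposition 4.3 identifies the first coordinate, and (4.8) identifies the second.
- For all other $s$, the model is $\mathbb R^2$, with energy $U_\theta(p+q)$. The functional is strictly convex because $2\tau<A$, and (4.8) is its Euler–Lagrange equation at $u_s$.

The transition at time $t_n$ thus leads from $x_n$ to $x_n'$. By the same convexity, the scheme remains at the critical point $x_n$ at earlier load times, and at the critical point $x_n'$ at later ones. This determines the evolution and its limit, and (4.10) gives the strict inequality. ∎

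*Remark 4.* By (4.10) and (3.3), with the same data and $n$ large, both the gradient flow rule and the BDF2 rule send $x_n$ to $W_-$. The scheme of higher order sends it to $W_+$.

The zero profile is available at order two, and it shows that (3.4) cannot be improved.

**Proposition 4.5.** *For every admissible scheme of order at least two, there are a compact space and an energy satisfying Assumptions A and B with the following property. For arbitrarily small $\tau$, some solution starting from rest makes the left-hand side of (3.4) at least $c\sqrt\tau$, where $c>0$ does not depend on $\tau$.*

*Proof.* Repeat Steps 2–5 above with $N=1$ and $z=0$, with the frozen energy $U_1(v)$, and without the cuts. Now $\ell=\bar\varepsilon/4=\frac\gamma4\sqrt\tau$. The condition $Z>0$ served only to place the cuts and to prove (4.10), so the candidate sequence still solves the scheme. For $s\le S:=s_0+3n$ we have $g(u_s)^2=2$ and $\sigma_s=s+O(1)$. Hence

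$$E(u_0)-E(u_S)=2\tau\sigma_S-\ell=\tau\sum_{s=0}^Sg(u_s)^2-\frac\gamma4\sqrt\tau+O(\tau).\qquad∎$$

We can now collect the results.

**Theorem 1 (complete).**

1. *Under Assumption A, BDF2 sequences with $u_0\to x$ and $d(u_{-1},u_0)=O(\tau)$ converge, along subsequences as $\tau\to0$, to gradient flows starting at $x$.*
2. *Under Assumptions A and B, and for $L\tau\le1/100$, BDF2 sequences starting from rest satisfy (3.3) and (3.4).*
3. *Under Assumption C, discrete quasistatic evolutions built with BDF2 converge in $\mathcal X$, along subsequences as $\delta,\tau\to0$, to evolutions that satisfy the energy balance and (1.1) with $c_t=c_t^F$.*
4. *For every admissible scheme of order at least three, the analogue of (3) fails on some compact path space, under all the assumptions of [3] and with initial data in one component. This applies in particular to BDF3, BDF4, BDF5 and BDF6.*
5. *For no admissible scheme of order at least two does (3.4) hold with $o(\sqrt\tau)$ in place of $O(\sqrt\tau)$ under Assumptions A and B.*

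*Proof.* Items (1), (2) and (3) are Proposition 3.3, Proposition 3.4 and Corollary 3.5. Items (4) and (5) are Propositions 4.4 and 4.5. ∎

*Remark 5.* By item (5) and Remark 3, every admissible scheme of order at least two has a larger worst-case energy defect than the minimizing movement scheme. We have not determined whether the exponent in (3.3) is also optimal, nor which second-order schemes other than BDF2 satisfy item (3).

## Appendix A. BDF2 outside path spaces

The minimizing movement scheme converges to a gradient flow on any compact metric space, provided that the energy is continuous and its slope is a lower semicontinuous strong upper gradient [4, Theorem 2.3.3]. We show that Proposition 3.3 does not extend to this generality.

Equip $\mathbb R\times\ell^1$ with the norm $\max\{|X|+\frac12\|Y\|_1,\ \|Y\|_1\}$, and let $(\mathbf e_n)$ be the standard basis of $\ell^1$. Let $\mathbb X$ be the union of the base $[0,1]\times\{0\}$ and the teeth

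$$\{(2s/n,\ r\mathbf e_n):0\le r\le3/n\},\qquad n\ge1,\quad s\in\mathbb Z,\quad 0\le2s<n.$$

With the distance induced by the norm, $\mathbb X$ is compact. The energy $E:=\|Y\|_1-X$ is $\frac32$-Lipschitz. Its slope equals $1$, except at the minimum point $(1,0)$. Any curve joining two points covers the arc between them along the teeth and the base, so the slope is a strong upper gradient. Gradient flows therefore lose energy at rate at most $1$.

Run BDF2 with $\tau=1/n$ from the first two tips of the $n$-th family of teeth. We claim that it moves from tip to tip until it reaches the last one. Measure lengths and energies in units of $\tau$, and write $\nu:=d(y,u_s)$. The quantity to be minimized is

$$\Psi(y):=E(y)-E(u_s)+\nu^2-\tfrac14d(y,u_{s-1})^2,$$

and it equals $-2$ at the next tip. We always have $d(y,u_{s-1})\le\nu+2$. If $\nu\ge3$, then $\Psi\ge\frac34\nu^2-\frac52\nu-1>-2$. Otherwise $y$ lies on a tooth of the same family, at horizontal offset $X\in2\mathbb Z$ and at depth $r\in[0,3]$ below its tip, so that $E(y)-E(u_s)=-X-r$. There are three cases.

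- If $X\ge2$, then $X+r\le2\nu-2$. Hence $\Psi\ge\frac34(\nu-2)^2-2$, and the value $-2$ is attained only at the next tip.
- If $X=0$, then $\Psi=\frac{15}{16}r^2-\frac32r-1>-2$.
- If $X\le-2$, then $d(y,u_{s-1})\le\nu$ and $r\le\nu$. Hence $\Psi\ge2-\nu+\frac34\nu^2>0$.

This proves the claim. The iterates converge to $t\mapsto(2t,0)$ on $[0,\frac12)$. This curve loses energy at rate $2$, so it is not a gradient flow.

## References

[1] V. Agostiniani and R. Rossi, *Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case*, J. Differential Equations 263 (2017), 7815–7855.

[2] V. Agostiniani, R. Rossi and G. Savaré, *Singularly perturbed gradient flows and evolution of critical points in infinite dimensions*, arXiv:2603.17458.

[3] S. Almi, M. Fornasier, J. Klemenc and A. Scagliotti, *Balanced quasistatic evolutions of critical points in metric spaces*, arXiv:2506.09812.

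[4] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[5] A. Braides, *Local Minimization, Variational Evolution and Γ-Convergence*, Lecture Notes in Math. 2094, Springer, 2014.

[6] D. Burago, Y. Burago and S. Ivanov, *A Course in Metric Geometry*, American Mathematical Society, 2001.

[7] G. Dahlquist, *A special stability problem for linear multistep methods*, BIT 3 (1963), 27–43.

[8] T. Gallouët, A. Natale and G. Todeschi, *From geodesic extrapolation to a variational BDF2 scheme for Wasserstein gradient flows*, arXiv:2209.14622.

[9] E. Hairer, S. P. Nørsett and G. Wanner, *Solving Ordinary Differential Equations I*, 2nd ed., Springer, 1993.

[10] S. Han, S. Esedoḡlu and K. Garikipati, *High order schemes for gradient flow with respect to a metric*, J. Comput. Phys. 494 (2023).

[11] D. Matthes and S. Plazotta, *A variational formulation of the BDF2 method for metric gradient flows*, ESAIM Math. Model. Numer. Anal. 53 (2019), 145–172.

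[12] G. Scilla and F. Solombrino, *Multiscale analysis of singularly perturbed finite dimensional gradient flows: the minimizing movement approach*, Nonlinearity 31 (2018), 5036.
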